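# A short proof of the factor 2 for metric and general tree cover

Claude

*Autonomous unpublished manuscript*

**Abstract**

A tree cover of a connected graph is a subtree whose vertices meet every edge. Nguyen [8] proposed a 2-approximation for the minimum cost tree cover with metric costs, based on rounding a solution $x$ of the bidirected relaxation at $1/2$. Fujito [4] obtained the factor 2 for all nonnegative costs by a primal-dual and layering argument.

We prove in half a page that, for all nonnegative costs, deleting from a minimum spanning tree the leaves rejected by this rounding gives a tree cover of cost at most $2cx$. A variant needs no linear programming. Our tree may pass through rejected vertices, whereas Theorem 1 of [8] asks for a tree that avoids them. We prove that statement for complete graphs and show that it is false for general graphs, even with unit costs.

## Introduction

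Let $G=(V,E)$ be a connected graph with at least one edge, and let $c:E\to\mathbb{Q}_+$ be a cost function. A *tree cover* is a subtree of $G$, possibly a single vertex, that contains an end of every edge. We look for one of minimum cost.

The problem is due to Arkin, Halldórsson and Hassin [1], who gave a constant factor approximation. Könemann, Konjevod, Parekh and Sinha [7] reached the factor 3. They solve a bidirected relaxation, select the set $U$ of vertices of fractional indegree at least $1/2$, and connect $U$ with a Steiner tree algorithm. The main result of Nguyen [8, Theorem 1 and Corollary 1] is the factor 2 for metric costs, relative to the same relaxation. His argument splits off arcs at the vertices outside $U$ and then examines the cuts of the resulting vector.

The closest earlier work is that of Fujito [4], who proved the factor 2 without the triangle inequality. The idea of deleting leaves from a minimum spanning tree is his. He selects the leaves by the primal-dual schema, combined with a decomposition of the instance into layers. For the related forest cover problem, Gaur, Gorain, Patra and Singh [5] delete the leaves of fractional value below $1/2$, and analyze this rule through invariants maintained along Kruskal's algorithm.

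Our contribution is the analysis. It uses no splitting off, dual solution or induction, and consists of two observations:

- Buying the missing indegree of every vertex on its cheapest edge pays for a whole spanning tree.
- One inequality between a parent and its child, summed over the tree, shows that deleting leaves saves enough to compensate for this purchase.

The second step can be seen as a weighted, fractional form of the pairing of parents with children behind Savage's algorithm for unit costs [9].

Section 1 contains the whole proof. The next two sections are complements: Section 2 removes the linear program from the algorithm, and Section 3 examines the exact wording of Theorem 1 of [8]. We do not treat the generalized problems in the second part of [8].

We use the following notation. The digraph $\vec G=(V,\vec E)$ has arcs $(u,v)$ and $(v,u)$, both of cost $c_{uv}$, for each edge $uv$. The set of arcs entering $S\subseteq V$ is $\delta^-(S)$, and $G_S$ is the subgraph induced by $S$. For vectors $a,b$, we write $ab$ for their scalar product and $a(X)=\sum_{i\in X}a_i$. A *leaf* of a rooted tree is a vertex without children.

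## 1 Tree cover with nonnegative costs

Fix a root $r$, and let $\mathcal F$ be the family of subsets of $V\setminus\{r\}$ that induce at least one edge. The relaxation of [7, 8] minimizes $cx$ over

$$\mathrm{TrC}_r=\{x\in\mathbb{R}_+^{\vec E}\mid x(\delta^-(S))\ge 1\text{ for all }S\in\mathcal F\}.$$

A tree cover containing $r$ meets every $S\in\mathcal F$, so it enters $S$ when directed away from $r$. Its incidence vector therefore lies in $\mathrm{TrC}_r$.

### 1.1 The $r$-arborescence polyhedron

Let $T$ be a minimum spanning tree of $G$, and let

$$\mathrm{RA}(G)=\{z\in\mathbb{R}_+^{\vec E}\mid z(\delta^-(S))\ge 1\text{ for all }\emptyset\ne S\subseteq V\setminus\{r\}\}.$$

We need one classical fact, a special case of Edmonds' theorem [3]:

$$c(T)\le cz\qquad\text{for all } z\in \mathrm{RA}(G).\tag{1}$$

For completeness, here is the usual proof. For $\theta\ge0$, let $k(\theta)$ be the number of components of $(V,\{e\mid c_e\le\theta\})$ that do not contain $r$. By Kruskal's rule [6], $T$ has exactly $k(\theta)$ edges of cost greater than $\theta$. The vector $z$ has total value at least $k(\theta)$ on arcs of cost greater than $\theta$, since it enters each of these components. Integrating over $\theta$ gives (1).

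### 1.2 Algorithm

Compute a minimum spanning tree $T$ and choose any edge of $G$. For each of its two ends $r$, do the following.

**(a)** Find $x$ minimizing $cx$ over $\mathrm{TrC}_r$.

**(b)** Set $U=\{r\}\cup\{v\mid x(\delta^-(v))\ge 1/2\}$.

**(c)** Root $T$ at $r$, and let $T_r$ be $T$ minus its leaves outside $U$.

Return the cheaper of the two trees.

Step (a) takes polynomial time by the ellipsoid method. Separation amounts to a minimum cut from $r$ to $\{u,v\}$ for each edge $uv$ not incident to $r$.

### 1.3 Performance guarantee

**Theorem 1** *Let $G$ be connected with nonnegative costs. For every root $r$ and every $x\in\mathrm{TrC}_r$, steps (b) and (c) give a tree cover $T_r$ that contains $U$ and satisfies $c(T_r)\le 2cx$.*

**Proof:** For $v\ne r$, let $m_v$ be the cost of a cheapest edge at $v$, and let

$$t_v=\max\{0,\;1-x(\delta^-(v))\}$$

be the indegree missing at $v$. Put $m_r=t_r=0$. Then

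$$t_u+t_v\le1\qquad\text{for every edge }uv.\tag{2}$$

This is clear if one term is zero. Otherwise $\{u,v\}\in\mathcal F$, so the indegrees of $u$ and $v$ add up to at least 1. By (2), the set $V\setminus U=\{v\mid t_v>1/2\}$ is independent. Since $T_r$ is a tree containing $U$, it is a tree cover.

*Completing $x$.* For each $v\neq r$, increase $x$ by $t_v$ on a cheapest arc entering $v$. Every vertex other than $r$ now has indegree at least 1. Hence so does every nonempty independent subset of $V\setminus\{r\}$, and all other nonempty subsets belong to $\mathcal F$. The new vector thus lies in $\mathrm{RA}(G)$, and (1) gives

$$c(T)\le cx+mt.\tag{3}$$

*Summing over $T$.* Put $s_v=\max\{0,2t_v-1\}$. This number lies in $[0,1]$ and vanishes on $U$. If $p$ is the parent of $v$, the nonnegative numbers $s_p$ and $2t_v-s_v=\min\{1,2t_v\}$ have sum at most 1. This is clear if $s_p=0$, and follows from (2) otherwise. As $m_p,m_v\le c_{pv}$, we get

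$$c_{pv}\ \ge\ m_ps_p+m_v(2t_v-s_v).\tag{4}$$

Sum (4) over the edges of $T$. Every non-leaf $v$ occurs at least once as a parent, which cancels its term $-m_vs_v$. Therefore

$$c(T)\ \ge\ 2mt-\sum_{v\text{ leaf}}m_vs_v\ \ge\ 2mt-\bigl(c(T)-c(T_r)\bigr).$$

The last step holds because a leaf with $s_v>0$ is deleted, which saves at least $m_v\ge m_vs_v$. Rearranging and using (3),

$$c(T_r)\le 2\bigl(c(T)-mt\bigr)\le 2cx.\qquad\square$$

**Corollary 1** *For nonnegative costs, and in particular for metric costs, the algorithm of Section 1.2 is a polynomial time 2-approximation for tree cover.*

**Proof:** An optimal tree cover contains an end $r$ of the chosen edge. For this root, $\min\{cx\mid x\in\mathrm{TrC}_r\}$ is at most the optimal cost. $\square$

## 2 Avoiding the linear program

Steps (a) and (b) can be replaced by one run of the vertex cover algorithm of Bar-Yehuda and Even [2], with the weights $m$ defined above. The result should be regarded as a variant of Fujito's algorithm.

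**Procedure 1.** Start with $\rho=m$. Scan first the edges of $T$, in order of increasing depth from $r$, and then the remaining edges. At the edge $uv$, subtract $y_{uv}=\min\{\rho_u,\rho_v\}$ from both $\rho_u$ and $\rho_v$. At the end, set $U=\{v\mid\rho_v=0\}$.

Once $T$ is known, this takes linear time.

**Theorem 2** *Let $G$ be connected with nonnegative costs. With $U$ given by Procedure 1, step (c) gives a tree cover with $c(T_r)\le2cx$ for every $x\in\mathrm{TrC}_r$.*

**Proof:** The set $U$ contains $r$ and an end of every edge, so $T_r$ is a tree cover. Define $t$ from $x$ as before, and let $\rho$ denote the final vector. We have $m_v=\rho_v+\sum_{uv\in E}y_{uv}$ for every $v$, so (2) gives

$$2mt=2\rho t+2\sum_{uv\in E}y_{uv}(t_u+t_v)\le 2\rho(V)+2y(E)=\rho(V)+m(V).$$

Let $p$ be the parent of $v$. The edge $pv$ is the first edge scanned at $v$, so $\rho_p\le\max\{0,m_p-m_v\}$. Hence $c_{pv}\ge\max\{m_p,m_v\}\ge\rho_p+m_v$. Summing over $T$,

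$$c(T)\ \ge\ m(V)+\rho(V)-\sum_{v\text{ leaf}}\rho_v\ \ge\ 2mt-\bigl(c(T)-c(T_r)\bigr),$$

because a leaf with $\rho_v>0$ is deleted, which saves at least $m_v\ge\rho_v$. We conclude by (3). $\square$

## 3 Connecting $U$ inside the induced subgraph

Let $U$ again be given by step (b). For metric costs and an optimal $x$, Theorem 1 of [8] asserts that

$$\min\{cz\mid z\in\mathrm{RA}(G_U)\}\le 2cx.\tag{5}$$

In other words, the tree is required to use only vertices of $U$. The argument in [8] replaces a path $u,w,v$ by the edge $uv$, and so presupposes that this edge exists. If "metric" is understood to include that $G$ is complete, then (5) holds and has a direct proof.

**Proposition 1** *If $G$ is complete with nonnegative costs, then (5) holds for every $x\in\mathrm{TrC}_r$.*

**Proof:** We show that the restriction of $2x$ to $G_U$ lies in $\mathrm{RA}(G_U)$. Let $\emptyset\neq S\subseteq U\setminus\{r\}$. If $U=V$, then $S$ is a single vertex of $U$ or belongs to $\mathcal F$, so $x(\delta^-(S))\ge1/2$.

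Otherwise the independent set $V\setminus U$ is a single vertex $w$, and $S\cup\{w\}\in\mathcal F$. At least one unit enters this set, and less than $1/2$ enters $w$. So more than $1/2$ goes from $U\setminus S$ to $S$. $\square$

If the triangle inequality is imposed only on the edges that are present, the tree must be allowed to leave $U$, as it is in Theorem 1.

**Remark 1** *There is a rooted graph with unit costs for which (5) fails for every optimal $x$.*

**Proof:** Take a root $r$ and vertices $w_i,u_i,u_i'$ for $1\le i\le4$. The edges are $rw_i$ and $u_iu_i'$ for all $i$, and $w_ju_i$ for all $j\ne i$. Write $d_v=x(\delta^-(v))$, so that $cx=d(V)$.

The set $\{u_i,u_i'\}$ can be entered only at $u_i$, and the set $\{u_i,u_i'\}\cup\{w_j\mid j\ne i\}$ only at its vertices $w_j$. Every feasible $x$ therefore satisfies

$$d_{u_i}\ge1,\qquad\sum_{j\ne i}d_{w_j}\ge1\qquad(1\le i\le4).$$

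It follows that $cx\ge4+4/3$, and that equality forces $d_{u_i}=1$, $d_{w_i}=1/3$ and $d_{u_i'}=0$ for all $i$.

Equality is attained by putting $1/3$ on the sixteen arcs $(r,w_j)$ and $(w_j,u_i)$. This vector is feasible, since it supports a unit flow from $r$ to each $u_i$, and every set in $\mathcal F$ contains some $u_i$.

Thus every optimal $x$ gives $U=\{r,u_1,\dots,u_4\}$. The graph $G_U$ has no edges, and $\mathrm{RA}(G_U)$ is empty. $\square$

## 4 Open problems and discussion

The constant in Theorem 1 is best possible, even for metric costs. In the complete graph on $n$ vertices with unit costs, every tree cover costs at least $n-2$. Putting $1/2$ on each arc leaving $r$ gives a feasible vector of cost $(n-1)/2$.

One might try to repair (5) differently, by joining the vertices of $U$ with new edges whose costs are their distances in $G$. This fails for some feasible $x$. Take $K_{4,10}$ with unit costs and $r$ on the larger side. Put $2/5$ on each arc leaving $r$, and $1/5$ on each arc entering one of the other nine vertices of that side. A set in $\mathcal F$ with $j\ge1$ vertices on the smaller side receives at least $2j/5+(4-j)/5\ge1$, so $x$ is feasible. Here $U$ is the larger side, and spanning it with the new edges costs $18>88/5=2cx$. We do not decide whether this variant holds when $x$ is optimal.

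Finally, both (2) and (3) use the fact that every edge of $G$ must be covered. It would be interesting to find an equally short argument when only a prescribed subset of the edges must be covered.
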